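# A Short Convergence Proof for Composite Schemes with Equilibrium and Inclusion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Postolache, Wen and Yao proposed an implicit and an explicit scheme for convex minimization in Hilbert space under finitely many equilibrium and inclusion constraints. We derive their three convergence theorems from a contraction estimate and one elementary inequality. For the explicit scheme, under their control conditions and their hypothesis $x_{n+1}-x_n\rightharpoonup0$, the inequality is summed over blocks of consecutive indices. This argument uses neither the implicit scheme nor Banach limits, and the resolvent step sizes need not converge.

**Keywords:** composite iteration; weak asymptotic regularity; generalized mixed equilibrium problem; variational inclusion

**MSC:** 47H09; 47J20; 47J25

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Three problems on $C$ concern us. The first is to minimize a smooth convex function $f$, and we write $\Xi$ for its solution set. The second is the generalized mixed equilibrium problem, whose solution set $\mathrm{GMEP}(\Theta,\varphi,B)$ consists of the $x\in C$ with
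$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.$$
The third is the inclusion $0\in Bx+Rx$, with solution set $\mathrm I(B,R)$. Let $\Omega$ be the set of minimizers that solve finitely many given problems of the last two kinds. One looks for $\tilde x\in\Omega$ such that
$$\langle(A-V)\tilde x,p-\tilde x\rangle\ge0,\quad\forall p\in\Omega,\tag{1}$$
where $A$ is strongly positive and $V$ is nonexpansive.

Building on Ceng, Guu and Yao [2] and Jung [3], Ceng, Postolache, Wen and Yao [1] approximated $\tilde x$ by an implicit net $\{x_t\}$ and an explicit sequence $\{x_n\}$. Their proof has three stages. Convergence of the net is obtained by estimating the residual of each resolvent and passing to the limit in each constraint. The sequence is then compared with the net under a Banach limit. Finally, assuming $x_{n+1}-x_n\rightharpoonup0$, a lemma of Shioji and Takahashi [4] turns the Banach limit into an upper limit.

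Several shortcuts are known for related iterations. Kohlenbach and Leuştean [5] removed Banach limits from a proof of this type, while keeping the implicit path. Aoyama and Kimura [6] reduced hybrid steepest descent to Halpern's iteration, but the convergence of the latter must then be known. Descent estimates, as in [7], require a uniform decrease of the distance to the solution set. No such decrease is available here, because the operators may tend to $-I$ (Example 1).

This paper replaces all three stages by inequality (9) below. Theorems 1–3 contain Theorems 1–3 of [1], respectively, and none of their proofs depends on either of the other two. Theorem 3 is the main result.

The ingredients have classical origins. Inequality (9) is the computation behind the demiclosedness principle (see Opial [8]), and summing such inequalities is familiar from nonlinear ergodic theory [9,10]. The nearest antecedent of our use of it is Bruck's theorem [11]: an exact orbit of a nonexpansive map with a fixed point converges weakly if and only if its successive differences tend weakly to zero. Our orbits have errors that need not be summable, so we sum over blocks of fixed length along a weakly convergent subsequence. The proof of Theorem 2 uses Takahashi's invariant mean argument [12]. The contraction estimate and the final scalar recursion are standard; compare [13,14].

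## 2. Preliminaries

A map $B:C\to H$ is *$\beta$-inverse-strongly monotone* ($\beta$-ism), where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y\in C$. We use the following textbook facts [15].

- The projection $P_C$ is nonexpansive, and $u=P_Cx$ if and only if $u\in C$ and $\langle x-u,y-u\rangle\le0$ for all $y\in C$.
- The fixed point set of a nonexpansive map $C\to H$ is closed and convex.
- If $R$ is maximal monotone and $r>0$, then $I+rR$ is onto. We write $J_{R,r}=(I+rR)^{-1}$.
- If $y_n\rightharpoonup0$ and $\{h_n\}$ lies in a norm-compact set, then $\langle y_n,h_n\rangle\to0$.

Call $(\Theta,\varphi)$ *admissible* if it satisfies the following conditions, which are those of [1]. The bifunction $\Theta:C\times C\to\mathbf R$ vanishes on the diagonal and satisfies $\Theta(x,y)+\Theta(y,x)\le0$. It is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. The function $\varphi:C\to\mathbf R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Finally, either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

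The next result serves only to ensure that the schemes are defined.

**Proposition 1** ([16,17])**.** *If $(\Theta,\varphi)$ is admissible, $x\in H$ and $r>0$, there is a unique $u=:T_r^{(\Theta,\varphi)}x$ in $\operatorname{dom}\varphi$ such that*
$$\Theta(u,y)+\varphi(y)-\varphi(u)\ge\tfrac1r\langle x-u,y-u\rangle,\quad\forall y\in C.$$

**Proposition 2** (Baillon–Haddad theorem; see [18, Theorem 3.1])**.** *If a convex function on an open convex subset of a Hilbert space has an $L$-Lipschitz gradient, then that gradient is $\frac1L$-ism.*

**Remark 1.** As in [1], we take $\nabla f$ to be $\frac1L$-ism on $C$. This loses nothing even if convexity and the Lipschitz bound are known only on $C$. Indeed, let $E$ be the closed span of $C-C$. Replacing $\nabla f$ by $P_E\nabla f$ changes neither $P_C(I-\lambda\nabla f)$ nor the optimality condition on $C$. For $x,y\in C$, put $g=\nabla f(x)-\nabla f(y)$ and take a polytope $D\subset C$ containing $x$ and $y$. Proposition 2 in the relative interior of $D$ gives, by continuity, $L\langle g,x-y\rangle\ge\|P_{\operatorname{span}(D-D)}g\|^2$. The supremum over $D$ shows that $P_E\nabla f$ is $\frac1L$-ism.

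One standard lemma covers all three problems.

**Lemma 1.** *Let $R$ be monotone with domain in $C$, let $I+rR$ be onto for all $r>0$, and let $B:C\to H$ be $\beta$-ism. Put $U_r=(I+rR)^{-1}(I-rB):C\to C$. Then $\mathrm{Fix}(U_r)=\mathrm I(B,R)$, the map $r\mapsto U_rx$ is continuous for each $x$, and*
$$\|U_rx-U_ry\|^2+\Big(1-\frac r{2\beta}\Big)\|(x-U_rx)-(y-U_ry)\|^2\le\|x-y\|^2.\tag{2}$$

**Proof.** By monotonicity, $u=U_rx$ is the only solution of $(x-u)/r-Bx\in Ru$. This identifies the fixed points. If $v=U_{r'}x$, then $\langle(x-u)/r-(x-v)/r',u-v\rangle\ge0$. Hence $\|u-v\|\le|1-r'/r|\,\|x-u\|$, which gives continuity.

Now put $d=x-y$, $e=(x-U_rx)-(y-U_ry)$ and $g=Bx-By$. Monotonicity gives $\langle e-rg,d-e\rangle\ge0$, so
$$\langle e,d-e\rangle\ge r\beta\|g\|^2-r\|g\|\|e\|\ge-\frac r{4\beta}\|e\|^2.$$
Inserting this in $\|d\|^2=\|d-e\|^2+2\langle e,d-e\rangle+\|e\|^2$ yields (2). □

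Lemma 1 applies directly to $J_{R,r}(I-rB)$. With $R$ the normal cone of $C$, it applies to $P_C(I-r\nabla f)$, whose fixed point set is $\Xi$. It also applies to $T_r^{(\Theta,\varphi)}(I-rB)$ if we set, for $u\in\operatorname{dom}\varphi$,
$$Ru=\{g\in H:\ \Theta(u,y)+\varphi(y)-\varphi(u)\ge\langle g,y-u\rangle,\ \forall y\in C\}.$$
This operator is monotone because $\Theta(u,v)+\Theta(v,u)\le0$. Its resolvent is $T_r^{(\Theta,\varphi)}$, and $\mathrm I(B,R)=\mathrm{GMEP}(\Theta,\varphi,B)$.

## 3. Main Results

The following hypotheses are in force in this section.

- $f:C\to\mathbf R$ is convex and has an $L$-Lipschitz gradient, where $L>0$.
- For $j=1,\dots,M$, the pair $(\Theta_j,\varphi_j)$ is admissible and $A_j:C\to H$ is $\mu_j$-ism.
- For $i=1,\dots,N$, the operator $R_i$ is maximal monotone with domain in $C$, and $B_i:C\to H$ is $\eta_i$-ism.
- $A$ is bounded and linear on $H$, and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>1$.
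- $V:C\to H$ is nonexpansive, $F$ is defined and $\kappa$-Lipschitz on $V(C)$, and $\mu,\gamma\ge0$.
- $\Omega:=\bigcap_j\mathrm{GMEP}(\Theta_j,\varphi_j,A_j)\cap\bigcap_i\mathrm I(B_i,R_i)\cap\Xi\ne\emptyset$.

Strong monotonicity of $F$ and the upper bounds on $\bar\gamma,\mu,\gamma$ imposed in [1] will not be needed.

Fix a compact set $K_0\subset\prod_j(0,2\mu_j)\times\prod_i(0,2\eta_i)$ of step sizes. For $\theta=(r_1,\dots,r_M,\nu_1,\dots,\nu_N,\lambda)\in K_0\times(0,\frac2L]$, put
$$S_\theta=J_{R_N,\nu_N}(I-\nu_NB_N)\cdots J_{R_1,\nu_1}(I-\nu_1B_1)\,T_{r_M}^{(\Theta_M,\varphi_M)}(I-r_MA_M)\cdots T_{r_1}^{(\Theta_1,\varphi_1)}(I-r_1A_1).$$
Define $T_\lambda,W_\theta:C\to H$ by
$$P_C(I-\lambda\nabla f)=\sigma(\lambda)I+(1-\sigma(\lambda))T_\lambda,\qquad\sigma(\lambda)=\frac{2-\lambda L}4,\qquad W_\theta=T_\lambda S_\theta.\tag{3}$$
For $s>0$ and $\alpha\in[0,1]$, let
$$G_{\theta,s,\alpha}x=(I-sA)W_\theta x+s\big[Vx+\alpha(\gamma W_\theta x-\mu FVx)\big].$$
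The implicit and explicit schemes are
$$x_t=P_CG_{\theta_t,s_t,t}\,x_t,\tag{4}$$
$$x_0\in C,\qquad x_{n+1}=P_CG_{\theta_n,s_n,\alpha_n}x_n.\tag{5}$$
The last coordinates of $\theta_t$ and $\theta_n$ are denoted by $\lambda_t$ and $\lambda_n$.

The choice $s=\sigma(\lambda)$ gives schemes (14) and (16) of [1], and in that case $s\to0$ is equivalent to $\lambda\to\frac2L$. The auxiliary net (38) of [1] is (4) with $\theta_t$ constant and $\lambda_t=\frac2L$. Since $\lambda\to\frac2L$ in all three theorems, we may restrict $\theta$ to the compact set $K=K_0\times[\frac1L,\frac2L]$.

**Proposition 3.** *For $\theta\in K$, the maps $S_\theta$ and $W_\theta$ are nonexpansive and fix each point of $\Omega$. Moreover, $\mathrm{Fix}(W_\theta)=\Omega$, and $\theta\mapsto W_\theta z$ is continuous for each $z\in C$.*

**Proof.** The $M+N$ factors of $S_\theta$ are nonexpansive by (2). For the map $P_C(I-\lambda\nabla f)$, take $d,e$ as in the proof of Lemma 1 and write $\sigma=\sigma(\lambda)\in[0,\frac14]$. Then (2) gives
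$$2\langle d,e\rangle\ge(1+2\sigma)\|e\|^2\ge\|e\|^2/(1-\sigma),$$
so $\|T_\lambda x-T_\lambda y\|=\|d-e/(1-\sigma)\|\le\|d\|$. Thus every factor of $W_\theta$ is nonexpansive, fixes each point of $\Omega$, and is pointwise continuous in its parameter. These properties pass to compositions.

Suppose that $W_\theta z=z$, and take $p\in\Omega$. Let $z=z_0,z_1,\dots,z_{M+N}=S_\theta z$ be the successive images of $z$ under the factors of $S_\theta$. By (2), there are $\rho_k>0$ such that
$$\|z-p\|^2\le\|S_\theta z-p\|^2\le\|z-p\|^2-\sum_k\rho_k\|z_k-z_{k-1}\|^2.$$
Hence every factor of $S_\theta$ fixes $z$, and then so does $T_\lambda$. By Lemma 1, $z\in\Omega$. □

Put $c=(\bar\gamma-1)/2$. Fix $\varepsilon\in(0,1)$ with $c\varepsilon<1$ and $\varepsilon(\frac12\|A\|^2+\gamma+\mu\kappa)\le c$.

**Proposition 4.** *Problem (1) has a unique solution $\tilde x$. If $\theta\in K$, $0<s\le\varepsilon$ and $0\le\alpha\le\varepsilon$, then $G=G_{\theta,s,\alpha}$ is $(1-cs)$-Lipschitz. For $x\in C$, the point $x^+=P_CGx$ then satisfies*
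$$\|x^+-\tilde x\|^2\le(1-cs)\|x-\tilde x\|\|x^+-\tilde x\|+s\langle b_\alpha,x^+-\tilde x\rangle,\tag{6}$$
*where $b_\alpha=(V-A)\tilde x+\alpha(\gamma\tilde x-\mu FV\tilde x)$.*

**Proof.** We have $\|I-sA\|\le(1-2s\bar\gamma+s^2\|A\|^2)^{1/2}\le1-s\bar\gamma+\frac12s^2\|A\|^2$. So both $G$ and $I-s(A-V)$ have Lipschitz constant at most
$$\|I-sA\|+s+s\alpha(\gamma+\mu\kappa)\le1-cs.$$
By Proposition 3, $\Omega$ is closed and convex. The solutions of (1) are the fixed points of the contraction $P_\Omega(I-s(A-V))$ of $\Omega$, so there is exactly one. Finally, $\|x^+-\tilde x\|^2\le\langle Gx-\tilde x,x^+-\tilde x\rangle$ and $Gx-\tilde x=Gx-G\tilde x+sb_\alpha$, which give (6). □

In this notation, (1) reads
$$\langle b_0,z-\tilde x\rangle\le0,\quad\forall z\in\Omega.\tag{7}$$
For $z\in C$, Proposition 3 shows that the set $\{W_\theta z-z:\theta\in K\}$ is norm-compact, and that
$$\delta(z):=\min_{\theta\in K}\|W_\theta z-z\|\quad\text{vanishes if and only if }z\in\Omega.\tag{8}$$
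The next inequality is our only tool for showing that a limit point lies in $\Omega$.

**Proposition 5.** *Let $\{x_n\}$ be any bounded sequence in $C$. Let $x_n^+=P_CG_{\theta_n,s_n,\alpha_n}x_n$, where $\theta_n\in K$, $s_n\to0$ and $\lambda_n\to\frac2L$. For $z\in C$, put $h_n=W_{\theta_n}z-z$. Then*
$$\delta(z)^2\le\|x_n-z\|^2-\|x_n^+-z\|^2+2\langle x_n^+-z,h_n\rangle+o(1).\tag{9}$$

**Proof.** The sequences $v_n=S_{\theta_n}x_n$, $w_n=W_{\theta_n}x_n$, $Vx_n$ and $FVx_n$ are bounded. Since $s_n\to0$, it follows that $x_n^+-P_Cw_n\to0$. By (3), the point $w_n+\sigma(\lambda_n)(v_n-w_n)$ lies in $C$, so $P_Cw_n-w_n\to0$ as well. Therefore
$$\|x_n^+-z-h_n\|=\|w_n-W_{\theta_n}z\|+o(1)\le\|x_n-z\|+o(1).$$
Square both sides and use $\|h_n\|\ge\delta(z)$. □

**Theorem 1.** *Suppose that $s_t\to0$ and $\lambda_t\to\frac2L$ as $t\to0^+$. Then (4) has a unique solution $x_t$ for all small $t$, and $x_t\to\tilde x$ in norm.*

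**Proof.** For small $t$, Proposition 4 and the contraction principle give a unique $x_t$, and (6) becomes
$$c\|x_t-\tilde x\|^2\le\langle b_t,x_t-\tilde x\rangle.\tag{10}$$
In particular, $x_t$ stays bounded. So every sequence $t_n\to0$ has a subsequence along which $x_{t_n}\rightharpoonup z\in C$. Inequality (9) with $x_n^+=x_n=x_{t_n}$ gives $\delta(z)=0$, so $z\in\Omega$. By (10) and (7), $x_{t_n}\to\tilde x$ along this subsequence. Hence the whole net converges to $\tilde x$. □

For the explicit scheme, consider the conditions

(C1) $\alpha_n\to0$, $s_n\to0$ and $\lambda_n\to\frac2L$;

(C2) $\sum_ns_n=\infty$.

Under (C1), we discard finitely many terms so that $\theta_n\in K$ and $s_n,\alpha_n\le\varepsilon$. Then (6) gives $\|x_{n+1}-\tilde x\|\le(1-cs_n)\|x_n-\tilde x\|+s_n\|b_{\alpha_n}\|$. By induction,
$$\|x_n-\tilde x\|\le\max\Big\{\|x_0-\tilde x\|,\ \frac1c\sup_k\|b_{\alpha_k}\|\Big\}.$$
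Thus the sequence (5) is bounded, and it satisfies (9) with $x_n^+=x_{n+1}$.

**Theorem 2.** *Assume (C1), and suppose, as in [1], that $\{\theta_n\}$ converges. Then, for every Banach limit $\mathrm{LIM}$, the sequence (5) satisfies $\mathrm{LIM}_n\langle(A-V)\tilde x,\tilde x-x_n\rangle\le0$.*

**Proof.** By the Riesz theorem, there is $z\in H$ with $\langle z,y\rangle=\mathrm{LIM}_n\langle x_n,y\rangle$ for all $y\in H$. It lies in $C$, because $\|z-P_Cz\|^2=\mathrm{LIM}_n\langle x_n-P_Cz,z-P_Cz\rangle\le0$. Since $\{\theta_n\}$ converges, $h_n$ tends in norm to some $h$. Applying $\mathrm{LIM}$ to (9) and using shift invariance, we get
$$\delta(z)^2\le2\,\mathrm{LIM}_n\langle x_{n+1}-z,h\rangle=0.$$
So $z\in\Omega$. The Banach limit in the statement equals $\langle b_0,z-\tilde x\rangle$, which is nonpositive by (7). □

**Theorem 3.** *Assume (C1) and (C2). The sequence (5) converges in norm to $\tilde x$ if and only if $x_{n+1}-x_n\rightharpoonup0$.*

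**Proof.** Necessity is clear. Suppose that $x_{n+1}-x_n\rightharpoonup0$.

*Step 1. Every weak cluster point lies in $\Omega$.* Let $x_{n_k}\rightharpoonup z$. Then $z\in C$, and $x_{n_k+j}\rightharpoonup z$ for each fixed $j\ge0$. Fix $\ell\ge1$ and sum (9) over $n=n_k,\dots,n_k+\ell-1$. The squared distances telescope, and each of the $\ell$ inner products tends to zero as $k\to\infty$. Hence
$$\ell\,\delta(z)^2\le\sup_n\|x_n-z\|^2.$$
Since $\ell$ is arbitrary, $\delta(z)=0$, and $z\in\Omega$ by (8).

*Step 2. Strong convergence.* Boundedness, Step 1, (7) and $b_{\alpha_n}\to b_0$ give $\limsup_n\langle b_{\alpha_n},x_{n+1}-\tilde x\rangle\le0$. Put $a_n=\|x_n-\tilde x\|^2$. From (6) and $2uv\le u^2+v^2$,
$$a_{n+1}\le(1-cs_n)a_n+2s_n\langle b_{\alpha_n},x_{n+1}-\tilde x\rangle.$$
Given $\zeta>0$, we therefore have $a_{n+1}-\zeta\le(1-cs_n)(a_n-\zeta)$ for all large $n$. By (C2), $\prod_n(1-cs_n)=0$, so $\limsup_na_n\le\zeta$. Thus $a_n\to0$. □

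The condition $x_{n+1}-x_n\rightharpoonup0$ does not follow from the other hypotheses, even in the setting of [1]. For the corresponding question about Halpern's iteration, see Suzuki [19].

**Example 1.** Let $H=C=\mathbf R$, $f(x)=x^2/2$ and $L=1$, and let all $\Theta_j,\varphi_j,A_j,B_i,R_i$ vanish. Then $\Omega=\{0\}$ and $T_2=-I$. Take $A=\frac32I$, $V\equiv1$, $F=I$, $\mu=1$, $\gamma=\alpha_n=0$ and $\lambda_n=2-4s_n$. Scheme (5) becomes
$$x_{n+1}=-\Big(1-\frac32s_n\Big)\frac{1-3s_n}{1-s_n}\,x_n+s_n.$$
Choose $s_{2k}=(k+3)^{-1}$ and $s_{2k+1}=(k+3)^{-2}$, so that (C1) and (C2) hold. If $x_n\to0$, then $x_{n+1}+x_n=s_n(1+o(1))$. This gives $x_{2k+2}-x_{2k}\sim-1/k$, and hence $x_{2k}\to-\infty$, a contradiction.
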